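# Compatibility conditions for partially prescribed matrix inverse completion problems are undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some blocks of two square block matrices $A$ and $B$ are prescribed, and the others are to be chosen so that $AB=BA=I$. Kronewitter attacked such problems by noncommutative elimination. His answers begin with compatibility conditions on the known blocks: formulas which must vanish if a completion exists, whatever the size of the blocks.

We prove that no algorithm decides whether a problem has a compatibility condition. The input consists only of the positions of the known blocks. No block is set to zero or to the identity, and no equations among the known blocks are supplied.

We also prove that no algorithm decides whether given noncommutative polynomials freely generate a free skew field, even if they are quadratic. This settles a decision problem left open by Derksen and Volčič.

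The main new tool is a dimension inequality. It forces a semistable family of linear relations on an expanding 2-complex to be single valued, up to a linear error.

**Contents.** 1. The problem. 2. The solution. 3. Main results on $n\times n$ matrix inverse completion problems. 4. Encoding a machine in an inverse completion problem. 5. Conclusion.

## 1 The problem

Let $\mathbb F$ be a field of characteristic $0$. Let $A=(a_{ij})$ and $B=(b_{ij})$ be $n\times n$ block matrices with $m\times m$ blocks over $\mathbb F$. Some blocks are known, and we want values for the others such that
$$AB=I\quad\text{and}\quad BA=I. \tag{1}$$
Barrett, Lundquist, Johnson and Woerdeman [BLJW] solved a problem of this kind with $n=2$. Kronewitter [Kr] treated the blocks as noncommuting variables and used Gröbner bases to analyze problems with $n=3$ and eleven known blocks. He proposed the same method for every $n$, given enough computing power.

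### 1.1 A sample problem

Take $n=3$, and suppose that the known blocks are the $a_{ij}$ and $b_{ij}$ with $i,j\le 2$. What must these eight blocks satisfy if (1) can be solved? Section 2.2 gives one such condition.

### 1.2 The general problem

A **configuration** is a choice of $n$ and of which of the $2n^2$ blocks are known. We name the known blocks $k_1,\dots,k_l$. Given the configuration alone, we ask whether (1) imposes any condition on them that can be written as a formula in the blocks.

## 2 The solution

### 2.1 Compatibility conditions

A *rational expression* is built from variables and scalars by addition, multiplication and inversion. It is *defined* at a tuple of square matrices if all the inverses it calls for exist.

**Definition 2.1.** A **compatibility condition** for a configuration is a rational expression $q(k_1,\dots,k_l)$ with two properties.

1. It has a nonzero value at some tuple of square matrices.
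2. It is defined at the known blocks of some solution of (1). It vanishes at the known blocks of every solution of (1), of every block size, at which it is defined.

Inverses are needed in this definition. The three conditions of [Kr, Theorem 2] were obtained only after a person selected a further polynomial in the known blocks and declared it invertible. This step is singled out in [Kr, §3.6] as the limitation of the automatic method.

### 2.2 A sample answer

In the problem of Section 1.1, put $c_{ij}=\delta_{ij}-a_{i1}b_{1j}-a_{i2}b_{2j}$ for $i,j\le2$. Equation (1) gives $c_{ij}=a_{i3}b_{3j}$. Hence
$$c_{11}-c_{12}c_{22}^{-1}c_{21}$$
is a compatibility condition. The inverted element $c_{22}$ is not one of the known blocks.

## 3 Main results on $n\times n$ matrix inverse completion problems

### 3.1 Bordered configurations

For $r\ge1$ and $E\subseteq\{1,\dots,h\}^2$, let $\mathcal B(E,r)$ be the configuration with $n=h+r$ whose known blocks are
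$$a_{ij}\quad(i,j\le h)\qquad\text{and}\qquad b_{ij}\quad((i,j)\in E).$$
The sample problem is of this form, with $h=2$ and $r=1$.

### 3.2 An undecidable class of problems

It is undecidable whether a two-counter machine, started with both counters at zero, halts [Mi]. We recall these machines in Section 4.4.

**Theorem 1.** *From a two-counter machine $\mathcal M$ one can compute $E$ and $r$ such that, over every field of characteristic $0$, the configuration $\mathcal B(E,r)$ has a compatibility condition if and only if $\mathcal M$ halts. Hence no algorithm decides whether a configuration has a compatibility condition.*

**Corollary 1.** *Over $\mathbb Q$, the configurations having a compatibility condition form a complete recursively enumerable set. No computable function of $n$ bounds the length of a shortest condition for these configurations.*

### 3.3 Free generation in free skew fields

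Elements $f_1,\dots,f_l$ of a skew field over $\mathbb F$ are **rationally independent** if $k_i\mapsto f_i$ extends to an embedding of the free skew field on $k_1,\dots,k_l$.

**Theorem 2.** *No algorithm decides whether a finite list of noncommutative polynomials with integer coefficients is rationally independent in the free skew field. This remains true for polynomials in two variables. It also remains true for the lists of quadratic forms*
$$x_{i1}y_{1j}+\dots+x_{ir}y_{rj},\qquad (i,j)\in E, \tag{2}$$
*where $E$ and $r$ are the input.*

Derksen and Volčič [DV, §4.1] observe that free generation translates into linear independence over the enveloping algebra, and that this does not evidently give an algorithm. By Theorem 2 there is none. In contrast, whether a single rational formula is zero can be decided in polynomial time [GGOW].

The closest earlier result is that of Umirbaev [U]: it is undecidable whether given noncommutative polynomials satisfy a *polynomial* relation. That does not imply Theorem 2, because inversion creates relations. For example, $x,xy,xy^2$ generate a free algebra, although $xy^2=(xy)x^{-1}(xy)$.

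### 3.4 What the theorems do and do not cover

Theorem 1 shows that the human step in [Kr] cannot be fully automated. No rule for choosing what to invert, combined with any stopping rule, always determines whether a compatibility condition exists.

The theorem concerns formulas valid for all block sizes. For fixed $m$, commutative elimination applies to the scalar entries. The theorem does not address conditions in which only known blocks are inverted, or the existence of a formula for one specified unknown block.

## 4 Encoding a machine in an inverse completion problem

Sections 4.2 and 4.3 show that configurations can express any homogeneous linear system with linear integer coefficients over a tensor product of two free skew fields. Section 4.4 turns a machine into a rank inequality for tuples of matrices.

These two steps do not yet fit together. A linear system of this kind tests dimension inequalities on *linear relations*, including degenerate ones that are not graphs of maps. Section 4.5 supplies an inequality which penalizes the degenerate relations, and Section 4.6 assembles the proof.

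### 4.1 Background on free skew fields

A square matrix over a free algebra is *full* if it is invertible over the free skew field. The opposite of a free skew field is the free skew field on the same variables. We use four standard facts. For the first two see [C2, Chapter 7].

**(B1)** A homomorphism from a free algebra to a ring extends to the free skew field if it inverts all full matrices. Thus $f_1,\dots,f_l$ are rationally dependent exactly when some full matrix $L(k)$ is singular at $f$. One may take $L=L_0+\sum L_ik_i$ with scalar matrices $L_i$, by Higman's linearization. This repeatedly replaces an entry $a+bc$ by $\begin{pmatrix}a&b\\-c&1\end{pmatrix}$, padding with zeros, and it preserves the dimension of the kernel at every evaluation.

**(B2)** An expression defined at a tuple in some skew field is defined in the free skew field. If it is zero there, then it is zero at the tuple. Expressions whose values at such a tuple are rationally independent are rationally independent in the free skew field.

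**(B3)** An expression is defined in the free skew field exactly when it is defined at some tuple of matrices. It is zero there exactly when all its matrix values are zero [Am, KV].

**(B4)** Let $A_i$ be linear maps between two finite dimensional $\mathbb F$-spaces. Over the free skew field on the $x_i$, the kernel of $\sum A_i\otimes x_i$ has dimension
$$\max_U\Big(\dim U-\dim\sum_iA_iU\Big),$$
where $U$ runs over the $\mathbb F$-subspaces of the domain [FR].

### 4.2 A pure algebra interpretation

Let $D$ be the free skew field on the $n^2$ entries of $B$, and put $A=B^{-1}$.

**Lemma 1.** *A configuration has a compatibility condition if and only if its known entries $f_1,\dots,f_l\in D$ are rationally dependent.*

*Proof.* Successive Schur complements express the blocks of $B^{-1}$ on a Zariski dense set of matrices $B$ of each size. So by (B3), $q$ is a compatibility condition exactly when $q$ is nonzero in the free skew field on the $k_i$, while $q(f)$ is defined and zero. An embedding $k_i\mapsto f_i$ excludes such a $q$.

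If there is no such $q$, induction shows that every expression defined in the free skew field is defined at $f$. By (B2), evaluation at $f$ is then a homomorphism, and hence an embedding. ∎

For $f$ in a skew field $D$, put $df=f\otimes1-1\otimes f\in D\otimes D^{\rm op}$. Tensor products are over $\mathbb F$. We have
$$d(fg)=(f\otimes1)\,dg+(1\otimes g)\,df.$$
The next criterion is known ([C1, §5.8], [Sc, §10]; see [DV, §4.1]). We include a proof.

**Lemma 2.** *Elements $f_1,\dots,f_l\in D$ are rationally independent if and only if $df_1,\dots,df_l$ are left linearly independent over $D\otimes D^{\rm op}$.*

*Proof.* Suppose that the $f_i$ freely generate a free skew subfield $D_0$. Since $D\otimes D^{\rm op}$ is a free right module over $D_0\otimes D_0^{\rm op}$, we may assume $D=D_0$. Apply (B1) to the square-zero extension of $D$ by the bimodule $D\otimes D$. This gives derivations $\partial_i:D\to D\otimes D$ with $\partial_if_j=\delta_{ij}\,1\otimes1$. The map $a\otimes b\mapsto-a\,\partial_ib$ sends $\sum_j\omega_j\,df_j$ to $\omega_i$. So the $df_i$ are independent.

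Conversely, let $L=L_0+\sum L_ik_i$ be a full matrix of least size which is singular at $f$. Choose a nonzero row $w$ and a nonzero column $v$ with $wL(f)=0$ and $L(f)v=0$. After scalar row and column operations, the nonzero entries of $w$ are linearly independent over $\mathbb F$, and so are those of $v$.

If $v$ had a zero entry, the columns of $L$ in the support of $v$ would contain a smaller full matrix which is singular at $f$. So $v$ has no zero entry, and likewise $w$ has none. Now
$$\sum_{i\ge1}\Big(\sum_{s,t}(L_i)_{st}\,w_s\otimes v_t\Big)df_i
=\sum_t(wL(f))_t\otimes v_t-\sum_sw_s\otimes(L(f)v)_s=0.$$
Some $L_i$ with $i\ge1$ is nonzero, and the $w_s\otimes v_t$ are independent over $\mathbb F$. So this relation is nontrivial. ∎

We are led to homogeneous linear systems over $\mathcal R=D_1\otimes D_2$, where $D_1,D_2$ are skew fields. Unknowns stand on the left and coefficients on the right. Letters $x$ denote rationally independent elements of $D_1$, and letters $y$ denote rationally independent elements of $D_2$. Every $x$ commutes with every $y$.

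Enlarging $D_1$ or $D_2$ replaces $\mathcal R$ by a free right $\mathcal R$-module. Hence the existence of a nonzero solution does not depend on the choice of the skew fields or of the independent elements.

Let $\Sigma(E,r)$ be the following system in unknowns $\omega_{ij}$, where $\omega_{ij}=0$ for $(i,j)\notin E$:
$$\sum_i\omega_{ij}x_{ic}=0\ \text{ for all } j,\qquad
\sum_j\omega_{ij}y_{cj}=0\ \text{ for all } i,\qquad c=1,\dots,r.$$
These are noncommutative versions of the stress equations of low-rank completion [SC].

**Lemma 3.** *The following are equivalent:*

1. *$\mathcal B(E,r)$ has a compatibility condition;*
2. *the forms (2) are rationally dependent;*
3. *$\Sigma(E,r)$ has a nonzero solution.*

*Proof.* Differentiate the forms (2) and compare coefficients of the $dx_{ic}$ and $dy_{cj}$. By Lemma 2 this gives the equivalence of statements 2 and 3.

The entries of $A=B^{-1}$ are rationally independent, by (B2) applied at $B^{-1}$. So the $da_{st}$ are independent. Also
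$$db_{ij}=-\sum_{s,t}(b_{is}\otimes b_{tj})\,da_{st}.$$
By Lemmas 1 and 2, statement 1 therefore says that some nonzero $\omega$ supported on $E$ satisfies
$$\sum_{i,j}\omega_{ij}(b_{is}\otimes b_{tj})=0\quad\text{whenever } s>h\text{ or }t>h.$$
Fix $s>h$ and let $t$ vary. Since $B$ is invertible, these equations are equivalent to $\sum_i\omega_{ij}(b_{is}\otimes1)=0$ for all $j$. Similarly, those with a fixed $t>h$ are equivalent to $\sum_j\omega_{ij}(1\otimes b_{tj})=0$ for all $i$. Together they form $\Sigma(E,r)$. ∎

### 4.3 Configurations express all linear systems

**Proposition 1.** *Let a finite homogeneous system over $\mathcal R$ be given, whose coefficients are integer combinations of $1$ and of variables $x_a$ and $y_b$. One can compute $E$ and $r$ such that the system has a nonzero solution if and only if $\Sigma(E,r)$ has one.*

We pass through an intermediate problem. Let $I,J$ be finite sets. A **tile** is a submodule $U_t\otimes U'_t$ of $D_1^I\otimes D_2^J$. The left subspace $U_t$ comes with a nonempty set $I_t\subseteq I$ and is of one of two kinds:

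- the space of all vectors supported on $I_t$;
- the line spanned by a vector whose entries on $I_t$ are one $1$ and otherwise distinct variables, and whose other entries are zero.

The space $U'_t$ is described in the same way by a set $J_t\subseteq J$. Different tiles use different variables.

**Lemma 4.** *From a finite list of tiles one can compute $E$ and $r$ such that $\Sigma(E,r)$ has a nonzero solution if and only if the sum of the tiles is not direct.*

*Proof.* Enlarge $I$ and $J$ so that $|I|=|J|=r$. For each tile take new index sets $R_t,R'_t$ with
$$|R_t|=r-|I_t|+\dim U_t,\qquad |R'_t|=r-|J_t|+\dim U'_t.$$
Put $R=\bigsqcup R_t$ and $R'=\bigsqcup R'_t$. Use the rows $I\sqcup R$ and the columns $J\sqcup R'$, adding unused indices to make their numbers equal. Let
$$E=\bigcup_t\ (R_t\times R'_t)\cup(I_t\times R'_t)\cup(R_t\times J_t).$$

Right multiplication of $(x_{ic})$ by an invertible matrix does not change the solutions. So we may assume that its rows in $I$ form $-\mathrm{Id}$. By (B2), its rows in $R$ then form a matrix $X$ whose entries are still rationally independent. Normalize the $y$ variables in the same way, obtaining a matrix $Y$. Regard these matrices as maps $X:D_1^R\to D_1^I$ and $Y:D_2^{R'}\to D_2^J$.

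The equations now say that the $R\times R'$ part $\Omega$ of $\omega$ determines the rest. The parts in $I\times R'$, $R\times J$ and $I\times J$ are the images of $\Omega$ under $X\otimes1$, $1\otimes Y$ and $X\otimes Y$.

Let $K_t\subseteq D_1^{R_t}$ consist of the vectors whose image under $X$ is supported on $I_t$. Define $K'_t$ similarly. Then $\omega$ is supported on $E$ exactly when
$$\Omega=\sum_t\Omega_t,\qquad \Omega_t\in K_t\otimes K'_t,\qquad \sum_t(X\otimes Y)\Omega_t=0.$$
The map $X$ is injective on $D_1^{R_t}$, since $|R_t|\le r$. It remains to identify the image of $K_t$.

If $U_t$ is of the first kind, then $|R_t|=r$, and the image is $U_t$. Otherwise let $i_t$ be the position of the entry $1$. Row-reduce the rows $R_t$ of $X$ using the square submatrix in the columns $(I\setminus I_t)\cup\{i_t\}$. The image of $K_t$ is spanned by the resulting row with pivot $i_t$.

The other entries of these rows on the sets $I_t$, for all $t$ together, are rationally independent. To see this, specialize the square submatrices to identity matrices and apply (B2). The same argument applies to $Y$. Thus the images of the $K_t\otimes K'_t$ are the given tiles, up to the choice of independent elements. ∎

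*Proof of Proposition 1.* Remove minus signs by adding, for each unknown $\omega_v$, an unknown $\bar\omega_v$ and the equation $\omega_v+\bar\omega_v=0$. Replace $x_a,y_b$ by $x_ax_0^{-1},y_by_0^{-1}$, which are rationally independent by (B2). Then multiply each equation on the right by $x_0y_0$. The system becomes
$$\sum_v\omega_vM_{ve}=0\quad\text{for each equation } e,$$
where every $M_{ve}$ is a sum of terms $x_ay_b$. Let $O$ be the set of all occurrences of such terms. Each $o\in O$ has an unknown $v$, an equation $e$, and indices $a,b$.

Let $I$ consist of two symbols $\alpha,\beta$, the occurrences, and the equations. Let $J$ consist of two symbols $\gamma,\delta$ and the occurrences. Write $[i]$ for a unit vector, and $[i,j]=[i]\otimes[j]$. Take new variables $\lambda_o,\lambda_e\in D_1$ and $\mu_o\in D_2$, and put
$$g_v=[\alpha]+\sum_{o\text{ of }v}\lambda_o[o],\qquad g_a=[\alpha]+x_a[\beta],\qquad g_e=[\beta]+\lambda_e[e],$$
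$$h_b=[\gamma]+y_b[\delta],\qquad h_o=[\delta]+\mu_o[o].$$

The *main vectors* are the $g_v\otimes[\gamma]$. The *auxiliary vectors* are $[\alpha,\gamma]$, the $[o',o]$ with $o'\ne o$, and the following six for each occurrence $o$ with data $v,e,a,b$:
$$[o]\otimes h_b,\quad [o]\otimes h_o,\quad g_v\otimes[o],\quad g_a\otimes[o],\quad g_e\otimes[o],\quad [e]\otimes h_o. \tag{3}$$
The vectors sharing one factor $g$ or $h$ form a basis of a tile, and each remaining unit vector spans a tile. By Lemma 4, it suffices to show that all these vectors are left dependent exactly when the system has a nonzero solution.

The six vectors (3) have invertible entries at
$$[o,\gamma],\quad[o,\delta],\quad[o,o],\quad[\alpha,o],\quad[\beta,o],\quad[e,o],$$
respectively. The other nonzero entries of each lie later in this list, at auxiliary unit vectors, or at $[e,\delta]$. So the auxiliary vectors together with all the $[e,\delta]$ are independent.

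Modulo the auxiliary vectors,
$$\lambda_o[o,\gamma]\equiv y_b\mu_o\lambda_o[o,o]\equiv-y_b\mu_o[\alpha,o]\equiv-x_a\lambda_e\,y_b\mu_o[e,o]\equiv x_ay_b\lambda_e[e,\delta].$$
Therefore $g_v\otimes[\gamma]\equiv\sum_eM_{ve}\lambda_e[e,\delta]$. Since each $\lambda_e$ is invertible, the claim follows. ∎

### 4.4 A rank inequality attached to a machine

A two-counter machine has finitely many states, including a starting state $q_0$ and a halting state. Every state other than the halting state acts on one counter $\kappa\in\{1,2\}$. It either increments that counter and moves to a given state, or tests it. A test makes one transition if the counter is zero. Otherwise it decrements the counter and makes a second transition.

**Proposition 2.** *From $\mathcal M$ one can compute a matrix $P=P_0+\sum_{i=1}^gP_it_i$, with integer matrices $P_i$, and a positive integer $c$, with the following properties. If $\mathcal M$ does not halt, then*
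$$\dim\ker P(T)\le c\dim Y \tag{4}$$
*for every tuple $T$ of operators on a finite dimensional space $Y$. If $\mathcal M$ halts, then (4) fails for a tuple of signed permutation matrices.*

The proof lets a dimension double at each step while the error grows only linearly. Mehta, Slofstra and Zhao [MSZ] used such doubling for trace inequalities, and Chen [Ch] used it for linear rank inequalities. We need the particular form above, so we prove it.

*Proof.* Use variables $f_\kappa,b_\kappa,z_\kappa$ for the counters, $e_q$ for the states, and $u_1,u_2,u_1^*,u_2^*$. Attach a polynomial $\pi$ to each transition: $f_\kappa$ for an increment, $z_\kappa$ for a test finding zero, and $b_\kappa(1-z_\kappa)$ for a decrement. Call the following polynomials *relators*:

- **(R1)** $b_\kappa f_\kappa-1$ and $f_\kappa b_\kappa-1$;
- **(R2)** the commutators of each of $b_\kappa,z_\kappa$ with each of $u_1,u_2,f_{3-\kappa},b_{3-\kappa}$;
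- **(R3)** $(1-e_{q'})u_i\pi e_q$ and $(u_i^*u_j-\delta_{ij})\pi e_q$, for each transition $q\to q'$ and $i,j\in\{1,2\}$;
- **(R4)** $z_\kappa f_\kappa e_q$, if the state $q$ increments $\kappa$.

Evaluate the variables on $Y$. Let $\rho$ be the sum of the ranks of the relators. Their common kernel $N$ has codimension at most $\rho$. Put
$$C_\kappa(i)=\{v: z_\kappa b_\kappa^jv=0\text{ for }0\le j<i,\ \ z_\kappa b_\kappa^iv=b_\kappa^iv\}.$$
If the machine is in state $q_t$ with counter values $i_t,j_t$ at time $t$, put
$$S_t=\{v\in C_1(i_t)\cap C_2(j_t): e_{q_t}v=v\}.$$

Let $\pi$ belong to the transition made at time $t$. Let $S'_t$ consist of the $v\in S_t$ such that $b_\kappa^jv$ and $b_\kappa^j\pi v$ lie in $N$ for $\kappa=1,2$ and $0\le j\le t+1$. Its codimension in $S_t$ is at most $4(t+2)\rho$.

Take $v\in S'_t$. Let $\kappa$ be the active counter and $i$ its value. There are three cases.

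- For a test finding zero, $\pi v=v$.
- For a decrement, $\pi v=b_\kappa v\in C_\kappa(i-1)$.
- For an increment, $\pi v=f_\kappa v\in C_\kappa(i+1)$, by (R1) and (R4).

Suppose an operator $F$ commutes with $b_\kappa$ and $z_\kappa$ on the vectors $b_\kappa^jw$ for $j\le i$. Then $b_\kappa^jFw=Fb_\kappa^jw$ for these $j$, so $w\in C_\kappa(i)$ implies $Fw\in C_\kappa(i)$. Apply this observation using (R2), first to the inactive counter with $w=v$, and then to both counters with $w=\pi v$. Together with (R3), it gives $u_1\pi v,\ u_2\pi v\in S_{t+1}$.

By (R3) we can recover $\pi v_1$ and $\pi v_2$ from $u_1\pi v_1+u_2\pi v_2$. By (R1) we can then recover $v_1,v_2\in S'_t$. Thus
$$\dim S_{t+1}\ge2\big(\dim S_t-4(t+2)\rho\big).$$
If the machine never halts, then since $\dim S_t\le\dim Y$ for all $t$,
$$\dim S_0\le\sum_{t\ge0}2^{-t}\,4(t+2)\rho=24\rho. \tag{5}$$

Suppose instead that it halts after $t_0$ steps. Take the basis of triples $(i,j,w)$, where $i,j\in\mathbb Z/(t_0+1)$ and $w$ is a word in $\{1,2\}$ of length at most $t_0$. Define operators as follows.

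- $f_\kappa$ adds $1$ to coordinate $\kappa$, and $b_\kappa=f_\kappa^{-1}$.
- $z_\kappa$ projects onto the triples whose coordinate $\kappa$ is zero.
- $u_i$ appends the letter $i$, or gives zero if $|w|=t_0$. Its transpose is $u_i^*$.
- $e_q$ projects onto the triples $(i_t,j_t,w)$ with $|w|=t$ and $q_t=q$.

The counter values never exceed $t_0$, so all relators vanish. But $(0,0,\emptyset)\in S_0$, and (5) fails. Each of these operators is a partial permutation matrix, and hence is the average of two signed permutation matrices.

Finally, form the block diagonal sum of the column $(1-e_{q_0},\,1-z_1,\,1-z_2)^{\mathsf T}$ and $24$ copies of each relator. Let $c$ be $24$ times the number of relators. The kernel of this matrix has dimension $c\dim Y+\dim S_0-24\rho$. Replace each variable by the average of two new variables, linearize as in (B1), and clear denominators. This gives $P$. ∎

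### 4.5 Linear relations on an expanding complex

We use a group considered by Ershov and Jaikin-Zapirain [EJ]. The associated complex is a version of the coset complexes of [KO].

Fix $g$ and a prime $p>72^2$. Let $\Lambda$ be the free $\mathbb Z/p$-algebra on $4g+1$ generators, and let $U$ be the span of $1$ and the generators. Write $E_{ij}(a)$ for elementary matrices in $GL_3(\Lambda)$, and put
$$H_1=E_{12}(U),\qquad H_2=E_{23}(U),\qquad K=\langle H_1,H_2\rangle.$$
The group $K$ is finite, and its commutators are central. Let $\tau$ be the permutation matrix of order three with $\tau H_1\tau^{-1}=H_2$. Put
$$S=K\tau K,\qquad \Gamma=\langle K,\tau\rangle.$$
Every element of $\Gamma$ is a product of elements of $S$. The identity $[E_{ij}(a),E_{jk}(b)]=E_{ik}(ab)$, for distinct $i,j,k$, shows that $\Gamma$ contains all elementary matrices.

The set $\mathcal T$ of **triangles** is indexed by $(k_1,k_2,k_3)\in K^3$. The triangle with this index is
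$$\triangle=(s_1,s_2,s_3)=(k_1^{-1}\tau k_2,\ k_2^{-1}\tau k_3,\ k_3^{-1}\tau k_1).$$
Note that $s_1s_2s_3=1$. For a uniformly random triangle, each $s_i$ is uniform on $S$, and the distribution is invariant under cyclic rotation.

**Lemma 5.**

(a) *In a unitary representation of $K$ without invariant vectors, an $H_1$-invariant vector $f$ and an $H_2$-invariant vector $f'$ satisfy $|\langle f,f'\rangle|\le\|f\|\|f'\|/72$.*

(b) *One can compute nonempty words $w_1,\dots,w_g$ in $S$ with the following property. Every finite group $H=\langle h_1,\dots,h_g\rangle$ is a subgroup of arbitrarily large index in a finite quotient of $\Gamma$ in which $w_i$ maps to $h_i$.*

*Proof.* (a) This estimate is from [EJ]. We may assume that the representation is irreducible, so commutators act by scalars. Let $Q_1,Q_2$ be the averaging projections of $H_1,H_2$.

If all the scalars are $1$, then $Q_1Q_2$ projects onto the $K$-invariants and is zero. Otherwise the elements of $H_2$ whose action commutes with that of $H_1$ form a subgroup of index at least $p$. For $b\in H_2$ outside this subgroup, choose $a\in H_1$ with $ab=\chi\,ba$ as operators, where $\chi\ne1$. Then $Q_1bQ_1=\chi Q_1bQ_1$, so $Q_1bQ_1=0$. Hence $\|Q_2Q_1\|^2=\|Q_1Q_2Q_1\|\le1/p$.

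(b) Name $4g$ of the generators $a_i,a_i',b_i,b_i'$. For $j=2,3$ put
$$\Delta_j(a,a')=E_{1j}(a)E_{j1}(-a')E_{1j}(a)\,E_{1j}(-1)E_{j1}(1)E_{1j}(-1).$$
When $a'=a^{-1}$, this is diagonal, with $a$ in place $1$ and $a^{-1}$ in place $j$. Let $w_i$ be a word for the commutator of $\Delta_2(a_i,a_i')$ and $\Delta_3(b_i,b_i')$.

Embed $H$ in an alternating group of large degree $d$. Every even permutation is a commutator in the symmetric group [O]. So we can map $\Lambda$ to the $d\times d$ matrices over $\mathbb Z/p$, sending $a_i,b_i$ to permutation matrices with commutator $h_i$ and $a_i',b_i'$ to their inverses. Then $w_i$ maps to $\operatorname{diag}(h_i,1,1)$. Send the remaining generator to a nilpotent Jordan block of size $d$. The image of $\Gamma$ then has at least $p^d$ elements. ∎

A **relation system** is a finite dimensional $\mathbb F$-space $V$ together with subspaces $L_s\subseteq V\oplus V$ for $s\in S$. Write $\operatorname{avg}$ for uniform averages, and define
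$$\theta(W)=\operatorname{avg}_s\dim(L_s\cap W^2)-\dim W\qquad(W\subseteq V),$$
$$L_s^0=\{v:(v,0)\in L_s\},$$
$$Z_\triangle=\{(v_1,v_2,v_3):(v_1,v_2)\in L_{s_1},\ (v_2,v_3)\in L_{s_2},\ (v_3,v_1)\in L_{s_3}\}.$$
A representation of $\Gamma$ gives the system $L_s=\{(sv,v)\}$. In it, $L_s^0=0$ and $\dim Z_\triangle=\dim V$.

**Proposition 3.** *If $\theta(W)\le0$ for all $W\subseteq V$, then*
$$\operatorname{avg}_\triangle\dim Z_\triangle+\tfrac1{192}\operatorname{avg}_s\dim L_s^0\le\dim V. \tag{6}$$

The proof follows the averaging method of Garland [Ga] and Żuk [Z], which has a nonlinear version for group actions [IN]. Here no group acts, and the relations may be singular. A theorem of King supplies the metric in which to average.

*Proof.* **Reduction to a stable system over $\mathbb C$.** The data are defined over a finitely generated field $\mathbb F_0$, which we embed in $\mathbb C$. The function $\theta$ is supermodular, so over $\mathbb C$ it has a unique largest maximizer. This subspace is invariant under $\operatorname{Aut}(\mathbb C/\mathbb F_0)$, and so it is defined over $\mathbb F_0$. The hypothesis therefore persists over $\mathbb C$.

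Choose $W\ne0$ maximizing $\theta(W)/\dim W$, of least dimension. Give $W$ the relations $L_s\cap W^2$, and give $V/W$ the images of the $L_s$. Both systems satisfy the hypothesis. For the quotient, this holds because $\theta(W')-\theta(W)\le0$ for $W'\supseteq W$, by the choice of $W$.

The left side of (6) for $V$ is at most the sum of those for $W$ and $V/W$. By induction we may assume $W=V$. Put
$$d=\dim V,\qquad \sigma=\operatorname{avg}_s\dim L_s/d\in[0,1].$$

**The metric.** King's theorem [Ki, §6] says the following. Let a complex quiver representation have rational vertex weights $\lambda_a$. Suppose its weighted dimension is zero, and that of every nonzero proper subrepresentation is negative. Then there are inner products such that, at each vertex $a$,
$$\sum_{\phi\text{ out of }a}\phi^*\phi-\sum_{\phi\text{ into }a}\phi\phi^*=\lambda_a\,\mathrm{Id}.$$

Apply this to the coordinate projections $L_s\rightrightarrows V$, with weight $1/|S|$ on each $L_s$ and weight $-\sigma$ on $V$. Let $\Pi_s$ be the orthogonal projection of $V\oplus V$ onto $L_s$, with diagonal blocks $\Pi_s^{11},\Pi_s^{22}$. We obtain
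$$\operatorname{avg}_s(\Pi_s^{11}+\Pi_s^{22})=\sigma\,\mathrm{Id}. \tag{7}$$

**One corner of a triangle.** Fix $\triangle=(s_1,s_2,s_3)$, and put
$$\xi=\Pi_{s_1}^{22}-\tfrac12,\qquad\eta=\Pi_{s_2}^{11}-\tfrac12.$$
Let $\Pi_\triangle^{22}$ be the middle diagonal block of the orthogonal projection onto $Z_\triangle$. Let $v$ be a unit eigenvector of $\xi$ or of $\eta$. The numbers $a=\langle\xi v,v\rangle$ and $b=\langle\eta v,v\rangle$ lie in $[-\frac12,\frac12]$.

The vectors
$$u=\big((1-\Pi_{s_1})(0,v),\,0\big),\qquad u'=\big(0,\,(1-\Pi_{s_2})(v,0)\big)$$
of $V^3$ are orthogonal to $Z_\triangle$. Since $v$ is an eigenvector, $\langle u,u'\rangle=(\frac12-a)(\frac12-b)$. So for real $\gamma,\gamma'$,
$$\begin{aligned}\langle\Pi^{22}_\triangle v,v\rangle&\le\|(0,v,0)-\gamma u-\gamma'u'\|^2\\
&=1+(\gamma^2-2\gamma)(\tfrac12-a)+(\gamma'^2-2\gamma')(\tfrac12-b)+2\gamma\gamma'(\tfrac12-a)(\tfrac12-b).\end{aligned}$$
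Average the choices $(\gamma,\gamma')=(\frac23(1+b),\frac23)$ and $(\frac23,\frac23(1+a))$. This gives
$$\langle\Pi^{22}_\triangle v,v\rangle\le\tfrac13+\tfrac49(a+b)+\tfrac89ab-\tfrac19(a^2+b^2)+\tfrac29ab(a+b).$$
Considering the two signs of $ab$ shows that
$$ab(a+b-\tfrac14)\le\tfrac34|ab|\le\tfrac38(a^2+b^2).$$
Therefore
$$\langle\Pi^{22}_\triangle v,v\rangle\le\tfrac13+\tfrac49(a+b)+\tfrac{17}{18}ab-\tfrac1{36}(a^2+b^2).$$

Sum this over an orthonormal eigenbasis of $\xi$, discarding the terms $-b^2/36$. Do the same for $\eta$, discarding the terms $-a^2/36$. The average of the two results is
$$\operatorname{tr}\Pi^{22}_\triangle\le\tfrac d3+\tfrac49\operatorname{tr}(\xi+\eta)+\tfrac{17}{18}\operatorname{tr}(\xi\eta)-\tfrac1{72}\operatorname{tr}(\xi^2+\eta^2). \tag{8}$$

**Averaging over triangles.** Put $Q=\operatorname{avg}_\triangle\operatorname{tr}(\xi^2+\eta^2)$. Given $k_2$, the operator $\xi$ depends only on $k_1$, and $\eta$ only on $k_3$. Let $f(k_2)$ and $f'(k_2)$ be their conditional averages. Then
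$$\operatorname{avg}_\triangle\operatorname{tr}(\xi\eta)=\langle f,f'\rangle,$$
where the inner product is the average over $K$ of the trace inner product.

Because $\tau H_1\tau^{-1}=H_2\subseteq K$, the function $f$ is invariant under left translation by $H_1$, and $f'$ under left translation by $H_2$. By (7), their means $\bar f,\bar f'$ have sum $(\sigma-1)\mathrm{Id}$. Lemma 5(a), applied to $f-\bar f$ and $f'-\bar f'$, gives
$$\langle f,f'\rangle\le\tfrac14\|\bar f+\bar f'\|^2+\tfrac1{72}\|f\|\|f'\|\le\tfrac14(1-\sigma)^2d+\tfrac{Q}{144}.$$

By cyclic symmetry, $\operatorname{avg}\dim Z_\triangle=3\operatorname{avg}\operatorname{tr}\Pi_\triangle^{22}$. Averaging (8) now yields
$$\tfrac13\operatorname{avg}\dim Z_\triangle\le\tfrac d3-\tfrac49(1-\sigma)d+\tfrac{17}{72}(1-\sigma)^2d-\tfrac Q{144}\le\tfrac d3-\tfrac Q{144}.$$
Finally, $\eta$ acts as $\frac12$ on $L^0_{s_2}$. Hence $Q\ge\frac14\operatorname{avg}_s\dim L_s^0$, and (6) follows. ∎

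### 4.6 Proof of Theorem 1

Given $\mathcal M$, take $P$ and $c$ from Proposition 2, and let $b$ be the number of columns of $P$. For its number $g$ of variables, take $S$, $\mathcal T$ and $w_1,\dots,w_g$ from Section 4.5. Call a relation system **admissible** if $\theta(W)<0$ for every $W\ne0$.

#### 4.6.1 A dimension inequality

Let $Y$ be a subspace of a relation system $V$. Define $Z(V,Y)$ to be the vector space of the following data:

- a vector $v\in Y^b$;
- for each word $w_i=s_1\cdots s_k$, a chain $v_i^0,v_i^1,\dots,v_i^k=v$ in $V^b$ with $v_i^0\in Y^b$, such that $(v_i^{j-1},v_i^j)\in L_{s_j}$ in each of the $b$ components.

These data must also satisfy $P_0v+\sum_iP_iv_i^0=0$.

Let $\ell$ be the number of conditions of the form "a pair lies in some $L_s$" in this definition. Put $C=192|S|\ell$, and consider the inequality
$$\dim Z(V,Y)+C\sum_\triangle\dim Z_\triangle\le c\dim Y+C|\mathcal T|\dim V. \tag{9}$$

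**Lemma 6.** *The machine $\mathcal M$ halts if and only if (9) fails for some admissible system $V$ and some $Y\subseteq V$.*

*Proof.* Suppose $\mathcal M$ does not halt, and let $V$ be admissible. Choose operators $T_s$ on $V$ such that $v-T_sv'\in L_s^0$ for all $(v,v')\in L_s$. These differences vanish, for all $\ell$ pairs, on a subspace of $Z(V,Y)$ of codimension at most $\ell\sum_s\dim L_s^0$.

On that subspace the data are determined by $v$, and $v_i^0=T_{w_i}v$, where $T_{w_i}$ is the product of the $T_s$ along $w_i$. Fix a projection of $V$ onto $Y$, and let $T_i$ be the compression of $T_{w_i}$ to $Y$. Since $v_i^0\in Y^b$, we have $P(T)v=0$. Propositions 2 and 3 therefore give
$$\dim Z(V,Y)\le c\dim Y+\ell\sum_s\dim L_s^0\le c\dim Y+C\big(\dim V-\operatorname{avg}\dim Z_\triangle\big).$$
The last bracket is nonnegative by (6). Multiplying it by $|\mathcal T|$ gives (9).

Suppose now that $\mathcal M$ halts. The signed permutation matrices from Proposition 2 generate a finite group $H$, acting on a space $Y_0$. Fix an integer $\mu>\ell+3C|\mathcal T|$. By Lemma 5(b), $H$ has index at least $\mu\dim Y_0$ in a finite quotient $G$ of $\Gamma$, with $w_i$ mapping to the $i$th matrix.

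Let $V=\mathbb FG$ be the regular representation, and let $L_s=\{(sv,v)\}$. As an $H$-module, $V$ is free of rank $[G:H]$, so it contains a submodule $Y\cong Y_0^{\mu}$. Then
$$\dim Z_\triangle=\dim V,\qquad \dim Z(V,Y)\ge c\dim Y+\mu.$$
So (9) fails by at least $\mu$.

To make this system admissible, choose one $s_0\in S$. Replace $L_{s_0}$ by $\{(s_0v,v):v\in V_0\}$, where $V_0$ is the hyperplane on which the coefficient of $1\in G$ vanishes. This lowers the left side of (9) by at most $\ell+3C|\mathcal T|$, so (9) still fails.

For every $W$ we have $\dim(L_s\cap W^2)\le\dim W$. Equality for all $s$ would make $W$ a $G$-invariant subspace of $V_0$, which must be zero. So the system is admissible. ∎

#### 4.6.2 Admissible systems inside a free skew field

Let $D_1$ be the free skew field on variables $x_{sj},x'_{sj}$, where $s\in S$ and $1\le j\le|S|$. Put $\mathcal V=D_1^{|S|}$ and
$$\mathcal L_s=\Big\{(v,v')\in\mathcal V^2:\ \sum_j(v_jx_{sj}+v'_jx'_{sj})=0\Big\}. \tag{10}$$
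A **realization** of a relation system is an $\mathbb F$-linear map $\phi:V\to\mathcal V$ carrying each $L_s$ into $\mathcal L_s$.

**Lemma 7.** *A relation system is admissible if and only if its realizations have no common nonzero kernel vector.*

*Proof.* Fix $W_0\subseteq V$. The realizations vanishing on $W_0$ form the kernel of a linear matrix in $x,x'$. Its coefficients are maps from $((V/W_0)^*)^{|S|}$ to $\bigoplus_sL_s^*$.

Take a subspace $U$ of the domain. Let $W\supseteq W_0$ be the common kernel of all components of its elements. The images of $U$ under the coefficients span a space of dimension
$$\sum_s\big(\dim L_s-\dim(L_s\cap W^2)\big).$$
For a given $W$, the largest possible value of $\dim U$ is $|S|\dim(V/W)$. By (B4), the realizations vanishing on $W_0$ therefore have $D_1$-dimension
$$|S|\max_{W\supseteq W_0}\big(\theta(W)-\theta(V)\big).$$
Compare this with the case $W_0=0$. All realizations vanish on $W_0$ exactly when $W_0$ lies in a maximizer of $\theta$. Since $\theta(0)=0$, the lemma follows. ∎

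#### 4.6.3 The final linear system

The left side of (9) is the dimension of
$$\mathcal Z(V,Y)=Z(V,Y)\oplus\bigoplus_\triangle Z_\triangle^{\,C}.$$
This is a space of families $(v_\nu)_{\nu\in N}$ of vectors in $V$. It is defined by three kinds of conditions, whose form depends only on $\mathcal M$:

- certain pairs $(v_\nu,v_{\nu'})$ lie in specified relations $L_s$;
- certain linear equations with integer coefficients hold;
- $v_\nu\in Y$ for $\nu$ in a subset $N'\subseteq N$.

Let $D_2$ be a free skew field on variables $y_{\nu j},y'_{\nu j}$. Define a system $\Sigma_{\mathcal M}$ with unknowns $\omega_\nu\in\mathcal R^{|S|}=\mathcal V\otimes D_2$. Impose the equation in (10) for each pair condition. Impose the same integer equations, and add
$$\sum_{\nu\in N}\omega_\nu y_{\nu j}=0\quad(1\le j\le C|\mathcal T|),\qquad
\sum_{\nu\in N'}\omega_\nu y'_{\nu j}=0\quad(1\le j\le c). \tag{11}$$
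We claim that $\Sigma_{\mathcal M}$ has a nonzero solution exactly when (9) fails for some admissible system.

Suppose (9) fails. The left sides of (11) define a left $D_2$-linear map
$$\mathcal Z(V,Y)\otimes D_2\longrightarrow\big(V^{C|\mathcal T|}\oplus Y^c\big)\otimes D_2.$$
The target has smaller dimension, so there is a nonzero kernel vector $\omega$. By Lemma 7, some realization $\phi$ has $(\phi\otimes1)\omega\ne0$. This image solves $\Sigma_{\mathcal M}$.

Conversely, write a nonzero solution as $\sum_i m_i\otimes d_i$, with $m_i\in\mathcal V^N$ and with the $d_i\in D_2$ independent over $\mathbb F$. Each $m_i$ satisfies the pair conditions and the integer equations. Let $M$ be their $\mathbb F$-span.

Equations (11) define a linear matrix in $y,y'$ with nonzero kernel on $M\otimes D_2$. By (B4), there is a subspace $M'\subseteq M$ with
$$\dim M'>C|\mathcal T|\dim V+c\dim Y.$$
Here $V\subseteq\mathcal V$ is the $\mathbb F$-span of all coordinates of elements of $M'$, and $Y$ is the span of the coordinates indexed by $N'$.

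Put $L_s=\mathcal L_s\cap V^2$. The inclusion of $V$ in $\mathcal V$ is a realization, so this system is admissible by Lemma 7. Since $M'\subseteq\mathcal Z(V,Y)$, inequality (9) fails. This proves the claim.

By Lemma 6, $\Sigma_{\mathcal M}$ has a nonzero solution if and only if $\mathcal M$ halts. It has the form required by Proposition 1. That proposition and Lemma 3 produce the configuration $\mathcal B(E,r)$. Every step in the construction of $E$ and $r$ is effective and independent of $\mathbb F$. ∎

### 4.7 Proof of Theorem 2 and Corollary 1

The assertion about the forms (2) follows from Theorem 1 and Lemma 3.

To pass to two variables, note that the polynomials $y^{d-i}xy^i$, for $0\le i\le d$, are rationally independent. Indeed, take the free skew field on variables $x_i$, $i\in\mathbb Z$, and form skew Laurent series in $y$ with $y^{-1}x_iy=x_{i+1}$. Setting $x=y^{-d}x_0$ sends these polynomials to $x_0,\dots,x_d$, so (B2) applies. Substituting them for the variables in (2) preserves both dependence and independence. This proves Theorem 2.

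Over $\mathbb Q$, one can decide whether an expression is defined, and whether it is zero, in a free skew field [GGOW]. By the proof of Lemma 1, one can therefore check whether a given expression is a compatibility condition. So the configurations having one are recursively enumerable, and Theorem 1 gives completeness. A computable bound on the length of a shortest condition, counting the digits of its constants, would make the search finite. This proves Corollary 1. ∎

## 5 Conclusion

The positions of the known blocks in an inverse completion problem can encode any computation. No algorithm can determine from those positions whether a rational compatibility condition exists. The same construction shows that free generation in free skew fields is undecidable, already for selected entries of a product of two generic matrices.

Our border width $r$ grows with the machine. We do not know whether Theorem 1 remains true for some fixed $r$.
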